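# Bounded Satisfiability for a Fixed PCTL Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded satisfiability asks whether a PCTL formula has a model with at most $b$ states that can be run with a fair coin. The known NP-hardness proof places a boolean formula inside the specification, yet experiments suggest that the real obstacle is the bound. We therefore hold the specification fixed. We show that some decision procedure runs in time polynomial in $b$ for every fixed formula if, and only if, propositional logic has a p-optimal proof system. It is conjectured that there is no such system. We also show that the problem is NP-complete for a single formula in which only two thresholds vary, and that, under the exponential time hypothesis, it then has no algorithm with running time $2^{o(b/\log^2 b)}\cdot|\phi|^{O(1)}$. For the SMT reduction of Bertrand, Fearnley and Schewe we need no hypothesis: one explicit formula requires $2^{\Theta(b)}$ theory lemmas, even if these may use arbitrary linear atoms over the real variables of the reduction.

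## 1 Introduction

PCTL [8] is the standard logic for specifying Markov chains. Its finite satisfiability problem is undecidable [5], so a search for models has to be bounded. Bertrand, Fearnley and Schewe [2] proposed to search for *simple* models, which make all random choices with a fair coin, and to bound the number of states by a parameter $b$. They proved that this problem is NP-complete and reduced it to SMT.

Their implementation coped with formulas that contain hundreds of temporal operators, but it needed more than two hours to find a model with seven states. Their hardness proof does not explain this behaviour, because it draws its hardness from a 3SAT instance inside the specification. This leaves the following question.

> "If the specification is held fixed, can a better solver cope with large bounds?"

For any one formula, the answer changes at most once as $b$ grows, so an algorithm tailored to that formula is trivially fast. The question concerns a single solver that is correct on all formulas.

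**Results**

Our main result determines exactly when such a solver exists. There is a solver that runs in time polynomial in $b$ on each fixed formula if, and only if, there is a p-optimal propositional proof system (Theorem 5). The polynomial may depend on the formula in an arbitrary way. Hence, under the conjecture that no such proof system exists [11, 15], every solver takes superpolynomial time on some fixed formula, whatever encoding it uses. No weaker assumption yields this conclusion.

We then give one formula with two open thresholds for which the problem is NP-complete (Theorem 6). Under the exponential time hypothesis (ETH), its dependence on $b$ cannot be reduced to $2^{o(b/\log^2b)}$, while enumeration achieves $2^{O(b\log b)}$.

Finally, we prove an unconditional bound for the reduction of [2]. There is an explicit formula whose constraint systems need $2^{\Theta(b)}$ theory lemmas (Theorem 14). The solver may invent linear atoms, and its propositional reasoning is free, but it may not introduce new real variables.

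**Related Work**

The closest work is the undecidability proof of Chodil and Kučera [5], which includes a two-parameter formula that forces arbitrarily large models. We borrow their use of cyclic labels to relate the probabilities at a state to those at its successors. They simulate counter machines, which are exponentially slower than Turing machines. Our results need models of size polynomial in the running time, and we obtain them by simulating probabilistic automata instead. Testing the equality of words with such automata goes back to Paz [14] and Bertoni [1].

Chen and Flum [3, 4] connected optimal proof systems with bounded halting and related problems. The argument in Section 5 follows theirs. Our contribution there is the simulation that makes it apply to PCTL.

Hadarean, Horn and King [7] bound the number of theory lemmas when the atoms are fixed. Robere, Kolokolova and Ganesh [16] study the additional power of new atoms. Lower bounds for resolution over linear constraints [13, 17] measure the whole proof, whereas Theorem 14 counts only the lemmas.

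## 2 Preliminaries

### 2.1 Markov chains and PCTL

A Markov chain consists of a set of states, a transition function $\mathbf P$, an initial state, and a labelling with atomic propositions. PCTL formulas are given by

$$\phi ::= \top \mid a \mid \phi\wedge\phi \mid \neg\phi \mid \mathbb P_{\bowtie\lambda}(\bigcirc\phi) \mid \mathbb P_{\bowtie\lambda}(\phi\,\mathcal U\,\phi)\mid \mathbb P_{\bowtie\lambda}(\phi\,\mathcal U^{\le n}\phi),$$

with the usual semantics. Thresholds $\lambda$ are rational and written in binary. We write $\Pr_s(\tau)$ for the probability of the path formula $\tau$ from the state $s$. The formula $\mathbb P_{=1}\Box\,\phi$ abbreviates $\mathbb P_{=0}(\top\,\mathcal U\,\neg\phi)$, and says that $\phi$ holds at every reachable state. None of the formulas that we construct uses $\mathcal U^{\le n}$.

▶ **Definition 1** (Simple Markov chain [2]). A *simple Markov chain* is a finite Markov chain in which every state has a left and a right successor, possibly equal, each taken with probability $\frac12$. Every state is either *real* or *hidden*. The initial state is real, and a real state is reachable from every state. Formulas are evaluated in the Markov chain that moves from each real state to the next real state visited.

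Thus a formula with a simple model has a finite model. Hidden states count towards the size of a simple model.

▶ **Lemma 2.** *Suppose that a chain with $n$ states satisfies Definition 1, except that its transition probabilities are arbitrary multiples of $2^{-r}$, where $r\ge1$. Then a simple Markov chain with at most $2^rn$ states induces the same chain on the real states.*

**Proof.** Replace the transitions of each state by a binary tree of depth $r$ whose new states are hidden. ◀

### 2.2 Looking two steps ahead

We use three propositions $\mathsf{ph}_p$ with $p\in\mathbb Z_3$, called *phases*. The formula $\mathsf{phases}$ says that exactly one of them holds, and that $\mathsf{ph}_p\to\mathbb P_{=1}(\bigcirc\mathsf{ph}_{p+1})$ for each $p$. For boolean formulas $\beta_1,\beta_2,\beta_3$ we define

$$T_p(\beta_1,\beta_2,\beta_3):=\big(\mathsf{ph}_p\vee(\mathsf{ph}_{p+1}\wedge\beta_2)\big)\ \mathcal U\ \big((\mathsf{ph}_{p+1}\wedge\beta_1)\vee(\mathsf{ph}_{p+2}\wedge\beta_3)\big).$$

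Suppose that $\mathsf{phases}$ holds along a path $s_0s_1s_2\cdots$ and that $s_0$ has phase $p$. Then the path satisfies $T_p(\beta_1,\beta_2,\beta_3)$ exactly when $s_1\models\beta_1$, or both $s_1\models\beta_2$ and $s_2\models\beta_3$.

## 3 Setting and problem statement

▶ **Definition 3** (Bounded satisfiability [2]). Given a PCTL formula $\phi$ and a bound $b$ in unary, decide whether $\phi$ has a simple model with at most $b$ states.

A *solver* is any algorithm that decides this problem. A *certificate system* is a polynomial-time test on triples $(\phi,b,\pi)$ that accepts some $\pi$ exactly when $(\phi,b)$ is a negative instance. Negative instances are the ones in which a specification passes the sanity check proposed in [2].

▶ **Definition 4** (Scaling). A solver *scales* if, for every $\phi$, its running time on $(\phi,b)$ is bounded by a polynomial in $b$. A certificate system *scales* if, for every $\phi$, the negative instances $(\phi,b)$ have certificates of length polynomial in $b$.

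A *proof system* [6] is a polynomial-time function from strings onto the propositional tautologies. A proof system $Q$ is *optimal* if, for every proof system $P$, there is a function $f$ of polynomially bounded output length with $Q(f(w))=P(w)$ for all $w$. It is *p-optimal* if $f$ can always be chosen to be computable in polynomial time.

▶ **Theorem 5.**

1. *There is a solver that scales if, and only if, there is a p-optimal proof system.*
2. *There is a certificate system that scales if, and only if, there is an optimal proof system.*

The hard formula provided by Theorem 5 depends on the solver. If two numbers in the formula may vary, then one formula works for all solvers.

▶ **Theorem 6.** *There is a PCTL formula $\psi(\lambda_1,\lambda_2)$ with two open thresholds such that bounded satisfiability is NP-complete for its instances $\phi$. Under ETH, these instances cannot be decided in time $2^{o(b/\log^2b)}\cdot|\phi|^{O(1)}$. Both lower bounds hold under the promise that $\phi$ has either a simple model with at most $b$ states or no finite model.*

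Expensive preprocessing of the formula is also unlikely to help. Let $\exp_k$ denote the $k$-fold exponential function.

▶ **Proposition 7.** *Let $k\ge1$. If some solver runs in time $\exp_k(|\phi|)\cdot b^{O(1)}$, then $k$-EXPTIME equals $k$-NEXPTIME.*

We prove these three results in Section 5.

## 4 Reduction from probabilistic automata

The constraints that we place on a state control only averages over its successors. A model can therefore mix several computations. We allow this, and simulate a device whose behaviour is linear in the mixture.

### 4.1 The formula

A *probabilistic automaton* has a finite state set $Q$, an alphabet $\Sigma$, a power of two $K\ge2$, a transition function $\delta:Q\times\Sigma\times\{1,\dots,K\}\to Q$, and a payoff function $\eta:Q\to\{0,\frac12,1\}$. It rolls a fair $K$-sided die for each letter that it reads. Its expected payoff from the state $q$ is given by

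$$f_q(\varepsilon)=\eta(q),\qquad f_q(aw)=\frac1K\sum_{j=1}^K f_{\delta(q,a,j)}(w).$$

▶ **Proposition 8.** *From a probabilistic automaton we can compute a PCTL formula $\Phi$, boolean formulas $\mathsf{out}_q$ for $q\in Q$, a rational $\gamma>0$ and an integer $c$ with the following properties, where $\iota$ denotes the initial state.*

1. *For every finite model of $\Phi$ there is a probability distribution $\mu$ on $\Sigma^*$ such that $\Pr_\iota(\bigcirc\mathsf{out}_q)=\gamma\sum_w\mu(w)f_q(w)$ for all $q$.*
2. *For every word $w$, the formula $\Phi$ has a simple model with at most $c(|w|+1)$ states such that $\Pr_\iota(\bigcirc\mathsf{out}_q)=\gamma f_q(w)$ for all $q$.*

**Proof.** Let $\gamma\le1/(2|Q|)$ be a power of $\frac12$. Besides its phase, each state has a *role*, given by an atomic proposition. The roles are the letters $a\in\Sigma$, the symbols $\mathsf{end}$ and $\mathsf{idle}$, and the pairs $(q,j)$ with $q\in Q$ and $1\le j\le K$. We put

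$$\mathsf{main}:=\mathsf{end}\vee\bigvee_{a\in\Sigma}a,\qquad \mathsf{out}_q:=\bigvee_j\,(q,j).$$

Let $\mathsf{inv}$ be the conjunction of $\mathsf{phases}$, of the statement that exactly one role holds, and of the following formulas for all $a,p,q,j$:

$$a\to\mathbb P_{=1/K}(\bigcirc\mathsf{main})\wedge\mathbb P_{>0}(\mathsf{main}\ \mathcal U\ \mathsf{end}),\tag{1}$$

$$a\wedge\mathsf{ph}_p\to\mathbb P_{=1/K}\Big(T_p\big((q,j),\ \mathsf{main},\ \neg\mathsf{out}_{\delta(q,a,j)}\big)\Big),\tag{2}$$

$$\mathsf{end}\to\mathbb P_{=\gamma\eta(q)}(\bigcirc\mathsf{out}_q).\tag{3}$$

We define $\Phi:=\mathsf{main}\wedge\mathbb P_{=1}\Box\,\mathsf{inv}$.

Write $u_q(s)=\Pr_s(\bigcirc\mathsf{out}_q)$. At a state $s$ with role $a$ and phase $p$, the path formula in (2) has probability

$$\Pr\nolimits_s(\bigcirc(q,j))+\sum_{t\models\mathsf{main}}\mathbf P(s,t)\big(1-u_{\delta(q,a,j)}(t)\big).$$

Given (1), the constraint (2) is therefore equivalent to

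$$\Pr\nolimits_s(\bigcirc(q,j))=\sum_{t\models\mathsf{main}}\mathbf P(s,t)\,u_{\delta(q,a,j)}(t).\tag{4}$$

*Property 1.* Consider the random walk on the main states that starts at $\iota$, moves from $s$ to $t$ with probability $\mathbf P'(s,t)=K\cdot\mathbf P(s,t)$, and stops at the first state with role $\mathsf{end}$. By (1) this walk is well defined and can always reach such a state. Since the model is finite, it stops almost surely. Let $\mu$ be the distribution of the word that it reads.

Let $M_a$ be the stochastic matrix of the letter $a$. Summing (4) over $j$ shows that the vector $u(s)$ satisfies

$$u(s)=M_a\sum_{t\models\mathsf{main}}\mathbf P'(s,t)\,u(t)$$

at states with role $a$. At states with role $\mathsf{end}$ we have $u(s)=\gamma\eta$ by (3). Unfolding these equations $n$ times gives $u_q(\iota)=\gamma\sum_{|w|\le n}\mu(w)f_q(w)$, up to an error bounded by the probability that the walk has not yet stopped. This error tends to $0$.

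*Property 2.* Let $w=a_1\cdots a_n$. We take real states $s_0,\dots,s_n$, where $s_0$ is initial and $s_i$ has phase $i \bmod 3$. The role of $s_i$ is $a_{i+1}$ if $i<n$, and $\mathsf{end}$ if $i=n$. For each phase and each role that is not main, we add one real state, called a *leaf*. Each leaf moves to the idle leaf of the next phase.

We also add hidden states $[\ell,i,q]$, for all leaves $\ell$, all $0\le i\le n$ and all $q\in Q$. These run the automaton on the rest of the word.

- For $i<n$, the state $[\ell,i,q]$ moves to $[\ell,i+1,\delta(q,a_{i+1},j)]$ for a uniformly random $j$.
- The state $[\ell,n,q]$ moves to $\ell$ with probability $\eta(q)$, and otherwise to the idle leaf with the same phase as $\ell$.

So, if $\ell$ is not idle, it is the next real state after $[\ell,i,q]$ with probability $f_q(a_{i+1}\cdots a_n)$.

It remains to give the transitions of $s_i$. Below, $\ell_{q,j}$ is the leaf with role $(q,j)$ and phase $i+1$. All unassigned probability goes to the idle leaf of phase $i+1$.

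- For $i<n$, the state $s_i$ moves to $s_{i+1}$ with probability $1/K$. For each pair $(q,j)$, it moves to $[\ell_{q,j},i+1,\delta(q,a_{i+1},j)]$ with probability $\gamma/K$.
- For each $q$, the state $s_n$ moves to $[\ell_{q,1},n,q]$ with probability $\gamma$.

The assigned probabilities sum to at most $1/K+\gamma|Q|\le1$. We obtain $u_q(s_i)=\gamma f_q(a_{i+1}\cdots a_n)$, and (1), (3) and (4) hold. The number of states is linear in $n+1$, and all probabilities are multiples of $\gamma/K$. Lemma 2 completes the proof. ◀

### 4.2 Verifiers

By a *transducer* we mean a deterministic finite automaton that outputs at most one symbol for each letter that it reads.

▶ **Definition 9** (Verifier). A *verifier* $V$ consists of a regular language $R$, finitely many pairs $(g_i,h_i)$ of transducers, and a further transducer $e$. A *solution* is a word $w\in R$ with $g_i(w)=h_i(w)$ for all $i$. We call it a solution *for* $e(w)$.

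We take the output symbols from $\{1,\dots,k-1\}$, where $k$ is a power of two, and we put $\langle y_1\cdots y_m\rangle=\sum_iy_ik^{-i}$. Since no digit is zero, the map $y\mapsto\langle y\rangle$ is injective.

▶ **Proposition 10.** *From a verifier $V$ we can compute a formula $\phi_V$, a formula $\psi_V(\lambda_1,\lambda_2)$ with two open thresholds, and constants $\gamma,c$ with the following properties, where $\psi_V[y]:=\psi_V(\gamma\langle y\rangle,\gamma\langle y\rangle^2)$.*

1. *If $w$ is a solution for $y$, then $\phi_V$ and $\psi_V[y]$ have simple models with at most $c(|w|+1)$ states.*
2. *If $\phi_V$ has a finite model, then there is a solution. If $\psi_V[y]$ has a finite model, then there is a solution for $y$.*

**Proof.** For a transducer $g$, a probabilistic automaton can produce a bit that equals $1$ with probability $\langle g(w)\rangle$. While the bit is undecided, it draws a uniform $r\in\{0,\dots,k-1\}$ for each output symbol $d$. It sets the bit to $1$ if $1\le r\le d$, sets it to $0$ if $r>d$, and leaves it undecided if $r=0$. A bit that is undecided at the end counts as $0$. With $K=k^4$, the automaton can produce four such bits independently.

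We take the disjoint union of automata with the following expected payoffs.

- From $q_R$, the payoff is $1$ if $w\in R$, and $0$ otherwise.
- From $q_i$, it is $\frac12+\frac12(\langle g_i(w)\rangle-\langle h_i(w)\rangle)^2$. To achieve this, we produce bits $Y_1,Y_2$ for $g_i$ and bits $Z_1,Z_2$ for $h_i$, and pay $\frac12+\frac12(Y_1-Z_1)(Y_2-Z_2)$.
- From $q'$ it is $\langle e(w)\rangle$, and from $q''$ it is $\langle e(w)\rangle^2$. Here we pay one bit for $e$, or the product of two.

We apply Proposition 8 and define

$$\phi_V:=\Phi\wedge\mathbb P_{=\gamma}(\bigcirc\mathsf{out}_{q_R})\wedge\bigwedge_i\mathbb P_{=\gamma/2}(\bigcirc\mathsf{out}_{q_i}),$$

$$\psi_V(\lambda_1,\lambda_2):=\phi_V\wedge\mathbb P_{=\lambda_1}(\bigcirc\mathsf{out}_{q'})\wedge\mathbb P_{=\lambda_2}(\bigcirc\mathsf{out}_{q''}).$$

The first property follows from Proposition 8(2).

For the second, let $\mu$ be the distribution from Proposition 8(1). The formula $\phi_V$ says that $\mu(R)=1$ and that each $(\langle g_i(w)\rangle-\langle h_i(w)\rangle)^2$ has expectation $0$. Hence every word in the support of $\mu$ is a solution. The formula $\psi_V[y]$ adds that $\langle e(w)\rangle$ has mean $\langle y\rangle$ and variance $0$. So $e(w)=y$ on the support. ◀

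### 4.3 Two verifiers

Our first verifier is the usual encoding behind Post's correspondence problem.

▶ **Lemma 11.** *From a nondeterministic one-tape Turing machine we can compute a verifier that has a solution for $y$ exactly when the machine accepts $y$. An accepting run with at most $t$ steps, where $t>|y|$, gives a solution of length $O(t^2)$.*

**Proof.** We may assume that the initial state is not accepting. A *block* has two tracks of equal length, which hold a configuration and one of its successors, padded with blanks. The language $R$ consists of the sequences of blocks, each followed by a separator, that begin with an initial configuration and end with an accepting one. The first letter of the last block is marked. This language is regular.

The transducer $g_1$ outputs the second tracks of all blocks but the last, and $h_1$ outputs the first tracks of all blocks but the first, both with their separators. The outputs agree exactly when the blocks form a run. The transducer $e$ outputs the input word of the first configuration. A run with at most $t$ steps needs at most $t$ blocks of length $t+2$. ◀

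For Theorem 6 we need to avoid the quadratic loss. We encode a 3CNF formula with $m\ge2$ clauses by listing its $3m$ literals. Each literal is a variable index of $r=\lceil\log_2 3m\rceil$ bits, followed by a sign.

▶ **Lemma 12.** *There is a verifier that has a solution for the encoding of a 3CNF formula exactly when the formula is satisfiable. In that case it has such a solution of length $O(m\log^2m)$.*

**Proof.** A *record* is a binary index, possibly empty, followed by one letter that holds a sign and a truth value. A *group* is a non-empty sequence of records. For $d\in\{0,1\}$, the *$d$-child* of a group consists of the records whose index begins with $d$, with this first bit deleted.

The language $R$ consists of the lists of groups, each followed by a separator, that satisfy three regular conditions.

- Every group except the first is preceded by a mark, which names a bit $d$.
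- The records of the first group form consecutive triples, and in each triple some truth value agrees with its sign.
- In each group, all records with an empty index have the same truth value.

The transducer $g_d$ outputs the non-empty $d$-children of all groups, in order. The transducer $h_d$ outputs the groups marked with $d$. Both put a separator after each group that they output. The transducer $e$ outputs the first group without its truth values.

In a solution, every non-empty child of a listed group is itself listed. If we start at the first group and follow children along the index of a variable, we reach a listed group that holds all occurrences of this variable, now with empty indices. These occurrences thus have the same truth value. So the first group describes a satisfying assignment.

Conversely, given a satisfying assignment, form the first group and list its iterated non-empty children in breadth-first order, marking each $d$-child with $d$. The $d$-children appear in the same order as their parents, so this is a solution. It has $r+1$ levels, each with $3m$ records of length at most $r+1$. ◀

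## 5 Lower bounds for all solvers

**Proof of Theorem 6.** We take $\psi_V$ for the verifier of Lemma 12. The problem is in NP, because we can guess a chain and model check it [2, 8].

Given the encoding $y$ of a 3CNF formula with $m$ clauses, we compute $\psi_V[y]$ in polynomial time. By Proposition 10, there is a bound $b=\Theta(m\log^2m)$ such that $\psi_V[y]$ has a simple model with at most $b$ states if the 3CNF formula is satisfiable, and has no finite model otherwise. This proves NP-hardness.

Since $b/\log^2b=\Theta(m)$, an algorithm with the stated running time would decide 3SAT in time $2^{o(m)}$. By the sparsification lemma, this contradicts ETH [9]. ◀

**Proof of Proposition 7.** A language in $k$-NEXPTIME is accepted by a nondeterministic one-tape machine in time $t=\exp_k(|y|^{O(1)})$. Let $V$ be its verifier from Lemma 11. The formula $\psi_V[y]$ has size $O(|y|+1)$, and one call to the solver with a bound $b=O(t^2)$ decides whether $y$ is accepted. This call takes $k$-fold exponential time. ◀

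**Proof of Theorem 5.** *From solvers to proof systems.* For a deterministic Turing machine $P$, let $N_P$ be the following nondeterministic one-tape machine. On input $w$ it runs $P$, and it accepts if the output is not a propositional formula or is falsified by a guessed assignment. Let $\phi_P$ be the formula $\phi_V$ for the verifier of $N_P$.

By Lemma 11 and Proposition 10, there are an absolute constant $d$ and a number $c_P$, computable from $P$, with two properties.

- (a) If $t\ge|P|+|w|+2$, and $P$ halts on $w$ within $t$ steps with an output that is not a tautology, then $\phi_P$ has a simple model with at most $c_Pt^d$ states.
- (b) If $P$ outputs only tautologies, then $\phi_P$ has no finite model.

Suppose that some solver scales. We define a function $Q$ on inputs $(P,w,1^t,1^{T})$. It simulates at most $T$ steps of the following procedure:

1. Check that $t\ge|P|+|w|+2$ and that $P$ halts on $w$ within $t$ steps.
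2. Compute $\phi_P$ and $c_P$.
3. Check that the solver answers "no" on $(\phi_P,c_Pt^d)$.

If the procedure finishes and all checks succeed, then $Q$ outputs $P(w)$. In every other case it outputs a fixed tautology. So $Q$ runs in polynomial time, and by (a) it outputs only tautologies.

Now fix a proof system $P$. The first check succeeds for some $t$ polynomial in $|w|$, and the second step takes constant time. By (b) the solver answers "no". Since $\phi_P$ is fixed, it does so in time polynomial in $|w|$. For suitable polynomials $t$ and $T$, the map $w\mapsto(P,w,1^{t(|w|)},1^{T(|w|)})$ therefore translates $P$-proofs into $Q$-proofs. In particular, $Q$ is onto the tautologies, and it is p-optimal.

If we are given a certificate system that scales, then $Q$ takes a certificate for $(\phi_P,c_Pt^d)$ as a further input and tests it in the third step. The same argument shows that $Q$ is optimal.

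*From proof systems to solvers.* Model checking is polynomial when step bounds are written in unary [8]. By the Cook–Levin theorem, we can thus compute a propositional formula $\tau_{\phi,b}$ that is a tautology exactly when $(\phi,b)$ is a negative instance. For fixed $\phi$, this takes time polynomial in $b$.

Let $Q$ be optimal, and suppose that $\phi$ has no simple model. Extending $Q$ by a new proof of $\tau_{\phi,b}$ for each $b$, consisting of $b$ in unary, gives a proof system. Hence the formulas $\tau_{\phi,b}$ have $Q$-proofs of length polynomial in $b$. If $Q$ is p-optimal, then some machine finds these proofs in polynomial time.

As certificates we use $Q$-proofs of $\tau_{\phi,b}$, padded so that the test has time to compute $\tau_{\phi,b}$. A formula that has a simple model has only finitely many negative instances, so this system scales.

If $Q$ is p-optimal, we build a solver from two interleaved searches.

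- The first checks all simple chains with at most $b$ states, in order of size. It answers "yes" when it finds a model, and "no" when it runs out of chains.
- The second is Levin's universal search [12]. It runs all machines on $(\phi,b)$, giving each a fixed positive share of the time, and tests their outputs. It answers "no" when it finds a $Q$-proof of $\tau_{\phi,b}$.

Every answer is correct, and the first search always terminates. If $\phi$ has a simple model, the first search inspects a number of chains that is bounded independently of $b$. Otherwise the second search succeeds in time polynomial in $b$. ◀

## 6 A lower bound for the SMT reduction

### 6.1 The constraints

We recall the constraint system $\mathsf{Enc}(\phi,b)$ of [2] for formulas without step bounds. It has functions $\mathsf{left}$ and $\mathsf{right}$ on the states $\{1,\dots,b\}$, predicates $\mathsf{exists}$, $\mathsf{truth}_a$ and $\mathsf{sat}_\psi$, and real-valued functions $\mathsf{dist}_\exists$, $\mathsf{value}_\psi$ and $\mathsf{dist}_\psi$. We use the abbreviations

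$$\mathrm{avg}(f,s):=\tfrac12\big(f(\mathsf{left}(s))+f(\mathsf{right}(s))\big),$$

$$\mathrm{down}(f,s):=f(s)>f(\mathsf{left}(s))\ \vee\ f(s)>f(\mathsf{right}(s)).$$

The system contains $\mathsf{exists}(1)\wedge\mathsf{sat}_\phi(1)$ and the following constraints for each state $s$.

- **The model.** We have $0\le f(s)\le1$ for each real-valued function $f$. We also have $\mathsf{exists}(s)\leftrightarrow\mathsf{dist}_\exists(s)=0$ and $\neg\mathsf{exists}(s)\to\mathrm{down}(\mathsf{dist}_\exists,s)$.
- **Non-temporal operators.** The predicate $\mathsf{sat}_\psi(s)$ has its evident boolean definition.
- **Next formulas** $\psi=\mathbb P_{\bowtie\lambda}(\bigcirc\psi')$. If $s$ is real, then $\mathsf{value}_\psi(s)$ is $1$ or $0$, according to $\mathsf{sat}_{\psi'}(s)$. Otherwise it equals $\mathrm{avg}(\mathsf{value}_\psi,s)$. Moreover, $\mathsf{sat}_\psi(s)\leftrightarrow\mathrm{avg}(\mathsf{value}_\psi,s)\bowtie\lambda$.
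- **Until formulas** $\psi=\mathbb P_{\bowtie\lambda}(\psi_1\,\mathcal U\,\psi_2)$. Let $\mathrm{goal}(s):=\mathsf{exists}(s)\wedge\mathsf{sat}_{\psi_2}(s)$. The term $\mathsf{value}_\psi(s)$ is $1$ at goals, is $0$ at real states that satisfy neither operand, and equals $\mathrm{avg}(\mathsf{value}_\psi,s)$ elsewhere. Moreover,

$$\mathrm{goal}(s)\leftrightarrow\mathsf{dist}_\psi(s)=0,\qquad\mathsf{value}_\psi(s)=0\leftrightarrow\mathsf{dist}_\psi(s)=1,$$

$$\mathsf{value}_\psi(s)\ne0\wedge\neg\mathrm{goal}(s)\to\mathrm{down}(\mathsf{dist}_\psi,s),$$

$$\mathsf{exists}(s)\to\big(\mathsf{sat}_\psi(s)\leftrightarrow\mathsf{value}_\psi(s)\bowtie\lambda\big).$$

The last two constraints repair apparent misprints in the arXiv version of [2]. It has $\psi_1$ in place of $\psi_2$ in the first, and puts $\mathsf{exists}(s)$ inside the equivalence in the second.

A solution of $\mathsf{Enc}(\phi,b)$ describes a simple model of $\phi$. Indeed, the distance constraints exclude hidden traps and force the value $0$ wherever an until formula has probability $0$. The remaining equations then have the true probabilities as their only solution.

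▶ **Definition 13** (Refutation). A *state term* is built from $1,\dots,b$ using $\mathsf{left}$ and $\mathsf{right}$. An *atom* is an equality of state terms, a predicate applied to a state term, or a linear equation or inequality over terms $f(\theta)$, where $f$ is one of the real-valued functions and $\theta$ is a state term. The coefficients are arbitrary. A *theory lemma* is a clause that holds in every interpretation with states $\{1,\dots,b\}$. A *refutation* is a set $\Lambda$ of theory lemmas such that $\mathsf{Enc}(\phi,b)\wedge\bigwedge\Lambda$ is unsatisfiable when the atoms are read as propositional variables.

▶ **Theorem 14.** *There is a PCTL formula $\phi^*$ without finite models such that the smallest refutation of $\mathsf{Enc}(\phi^*,b)$ has $2^{\Theta(b)}$ theory lemmas.*

### 6.2 The formula

In effect, $\phi^*$ asserts that two probabilities satisfy $xy>yx$. Each state has a phase, a *side* among $A,B,C,D$, a *previous side* among $A^-,B^-,C^-,D^-$, and a bit $z$. We define the path formulas

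$$\mathsf{mean}_p:=T_p\big(\bot,\ \ A\vee(C\wedge\neg z),\ \ (A^-\wedge A\wedge z)\vee(C^-\wedge A)\big),$$

$$\mathsf{swap}_p:=T_p\big(\bot,\ \ ((A\vee B)\wedge z)\vee(D\wedge\neg z),\ \ (A^-\wedge B\wedge z)\vee(B^-\wedge A\wedge\neg z)\vee(D^-\wedge A)\big).$$

Let $\mathsf{inv}^*$ be the conjunction of $\mathsf{phases}$, of the statement that there is exactly one side and exactly one previous side, and of the following formulas for all sides $S$ and phases $p$:

$$\mathbb P_{=1/4}(\bigcirc S),\qquad S\to\mathbb P_{=1}(\bigcirc S^-),$$

$$\mathbb P_{=1/4}\big(\bigcirc((A\wedge z)\vee(C\wedge\neg z))\big),\qquad\mathbb P_{=1/4}\big(\bigcirc((B\wedge z)\vee(D\wedge\neg z))\big),$$

$$\mathsf{ph}_p\to\mathbb P_{\le1/16}(\mathsf{mean}_p)\wedge\mathbb P_{>1/16}(\mathsf{swap}_p).$$

We put $\phi^*:=\mathbb P_{=1}\Box\,\mathsf{inv}^*$.

▶ **Lemma 15.** *The formula $\phi^*$ has no finite model.*

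**Proof.** Suppose that it has one. Let $x(s)=4\Pr_s(\bigcirc(A\wedge z))$ and $y(s)=4\Pr_s(\bigcirc(B\wedge z))$. From a reachable state $s$, the next state satisfies $C\wedge\neg z$ with probability $(1-x(s))/4$, and it satisfies $D\wedge\neg z$ with probability $(1-y(s))/4$. The bound on $\mathsf{mean}_p$ thus says that

$$\sum_{t\models A}4\,\mathbf P(s,t)\,x(t)\le x(s).$$

Choose a reachable state $s$ that minimises $x$ and, subject to this, maximises $y$. Every successor $t$ has $x(t)\ge x(s)$. By the displayed inequality, the successors on side $A$ have $x(t)=x(s)$, and hence $y(t)\le y(s)$. If $p$ is the phase of $s$, we obtain

$$16\Pr\nolimits_s(\mathsf{swap}_p)\le x(s)y(s)+y(s)(1-x(s))+(1-y(s))=1,$$

which contradicts $\mathsf{inv}^*$. ◀

### 6.3 Satisfying a small set of lemmas

Let $X$ be a set of $M\ge32$ real numbers, and let $\mathcal V$ be a set of $N\ge1$ real variables. A *product family* consists of points $\alpha_{x,y}\in\mathbb R^{\mathcal V}$, for $x,y\in X$, together with functions $F_v,G_v,I_v,J_v:X\to\mathbb R$ such that

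$$\alpha_{x,y}(v)=F_v(x)\,y+x\,G_v(y)+I_v(x)+J_v(y).\tag{5}$$

For an affine form $\ell=a_0+\sum_va_vv$ we put $F_\ell=\sum_va_vF_v$. We say that $F_\ell$ *has slope $\kappa$ at $x$* if it agrees with an affine function of slope $\kappa$ on a subset of $X$ that contains $x$ and has at least $M^{3/5}$ elements.

A *sign function* $\sigma$ maps affine forms to $\{-1,0,1\}$. It makes the literal $\ell\bowtie0$ true if $\sigma(\ell)\bowtie0$.

▶ **Lemma 16.** *Fix a product family, a set $H$ of affine forms, and $L$ clauses of linear literals that are valid over $\mathbb R^{\mathcal V}$. If $|H|+(2N+2)L\le\frac12M^{1/5}$, then there are $x,y\in X$ and a sign function $\sigma$ such that:*

1. *if $\ell(\alpha_{x,y})\ne0$, then $\sigma(\ell)$ is the sign of $\ell(\alpha_{x,y})$;*
2. *if $\ell\in H$ vanishes at $\alpha_{x,y}$ and $F_\ell$ has slope $\kappa$ at $x$, then $\sigma(\ell)$ is the sign of $\kappa$;*
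3. *$\sigma$ satisfies all $L$ clauses.*

The proof is given in Appendix A.

### 6.4 Proof of Theorem 14

By Lemma 15, the system $\mathsf{Enc}(\phi^*,b)$ is unsatisfiable. It has $O(b)$ atoms, so it is refuted by $2^{O(b)}$ lemmas, one excluding each propositional solution. We now prove the lower bound.

**The chains.** A *kind* $k$ is one of the 48 combinations of a phase, a previous side and a side. Let $n$ be the largest integer with $48(2n+5)\le b$. For each kind we take real states $r_{k,1},\dots,r_{k,n+2}$ of that kind, and hidden states $h_{k,1},\dots,h_{k,n+1}$. The successors of $h_{k,i}$ are $r_{k,i}$ and $h_{k,i+1}$, where $h_{k,n+2}$ stands for $r_{k,n+2}$.

For each kind $k$, with phase $p$ and side $S$, we add two further hidden states. They are the successors of all real states of kind $k$. They lead on to the four states $h_{k',1}$ for which $k'$ has phase $p+1$ and previous side $S^-$. To reach exactly $b$ states, we subdivide one edge from some $h_{k,n+1}$ to $r_{k,n+1}$ by hidden states. We number the states so that state 1 is real. This fixes $\mathsf{left}$, $\mathsf{right}$ and $\mathsf{exists}$.

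Let $X$ be the set of odd multiples of $2^{-n-1}$ in $(0,1)$, so that $M=2^n$. For $x,y\in X$, we define a chain $\mathcal M_{x,y}$ on this graph. The bit $z$ of $r_{k,i}$ is the $i$-th binary digit of $x$ if $k$ has side $A$ or $C$, and that of $y$ otherwise. The first real state after $h_{k,1}$ then satisfies $z$ with probability $x$ or $y$, respectively. Note that $r_{k,n+1}$ always has bit $1$, and $r_{k,n+2}$ always has bit $0$.

At a real state with bit $z$, the two path formulas have the following probabilities.

| | phase $p$ | phase $p+1$, sides $A,\ B,\ C,\ D$ | phase $p+2$ |
|---|---|---|---|
| $\mathsf{mean}_p$ | $\frac1{16}$ | $\frac x4,\ \ 0,\ \ \frac{1-z}4,\ \ 0$ | $0$ or $1$, by kind and bit |
| $\mathsf{swap}_p$ | $\frac1{16}$ | $\frac{zy}4,\ \ \frac{z(1-x)}4,\ \ 0,\ \ \frac{1-z}4$ | $0$ or $1$, by kind and bit |

So every real state satisfies all of $\mathsf{inv}^*$ except the strict bound on $\mathsf{swap}_p$.

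**The product family.** Let $\mathcal V$ consist of the $O(b)$ terms $f(s)$. We define $\alpha_{x,y}$ as follows.

- The term $\mathsf{dist}_\exists(s)$ is the distance from $s$ to the real states, divided by $b$.
- For the outer operator $\mathbb P_{=0}(\top\,\mathcal U\,\neg\mathsf{inv}^*)$, all values are $0$ and all distances are $1$.
- All other value functions take their true values in $\mathcal M_{x,y}$.
- For $\mathsf{mean}_p$ and $\mathsf{swap}_p$, the distance is $0$ at goals, $1$ at states of value $0$, and $d_p(s)$ elsewhere.

Here $d_p$ is a fixed function into $(0,1)$ that decreases along every edge, except those leaving real states of phase $p+2$. It exists because deleting these edges makes the graph acyclic. The constraints involving $\mathrm{down}$ hold, since a state of positive value that is not a goal is not a real state of phase $p+2$, and has a successor of positive value.

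Let $v_{p,s}$ denote the value term of $\mathsf{swap}_p$ at $s$. For a real state $s$ with bit $z$, we define

$$F_{v_{p,s}}(x)=\begin{cases}x/16&\text{if $s$ has phase $p$,}\\ z/4&\text{if $s$ has phase $p+1$ and side $A$,}\\0&\text{otherwise.}\end{cases}$$

In the second case, $z$ is a digit of $x$. For a hidden state, we take the average over its two successors. For all other variables we put $F_v=0$.

We check (5). For values at real states, it follows from the table, or, for next formulas, from the fact that the value depends on a single digit. For $v_{p,s}$ in phase $p$ we take $G_v(y)=-y/16$. Values at hidden states are fixed convex combinations of values at real states.

A distance at a real state depends on at most one digit. A distance at a hidden state does not depend on $(x,y)$ at all. Indeed, whether a real state has value $0$ is determined by its kind and its bit, and the combinations of kind and bit that can follow a given hidden state are the same for all $(x,y)$.

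**The assignment.** Let $\Lambda$ be a set of theory lemmas. We evaluate all state terms in our fixed graph, which turns each linear atom into a comparison $\ell\bowtie0$ over $\mathcal V$. Let $H$ consist of the $O(b)$ forms that arise from $\mathsf{Enc}(\phi^*,b)$. From each lemma we take the clause formed by its linear literals, and we keep this clause if it is valid over $\mathbb R^{\mathcal V}$.

Suppose that $n\ge5$ and $|H|+(2N+2)|\Lambda|\le\frac122^{n/5}$, and take $x,y,\sigma$ from Lemma 16. We compare $\sigma$ with $\alpha_{x,y}$ on the atoms of $\mathsf{Enc}(\phi^*,b)$. They agree on an atom if its form does not vanish at $\alpha_{x,y}$, and also if $F_\ell$ has slope $0$ at $x$. This covers all atoms without a variable $v_{p,s}$. The remaining atoms compare some $v_{p,s}$ with $0$, with $1$, with $\frac1{16}$, or with the average over the successors of $s$.

- *$s$ is hidden.* The averaging equation has $F_\ell=0$. If $F_{v_{p,s}}$ is not identically zero, then $s$ can be followed by a real state of phase $p$, or by one with phase $p+1$, side $A$ and bit $1$. The value of $s$ then lies strictly between $0$ and $1$. So only the comparison with $\frac1{16}$ can differ, and the constraints ignore it at hidden states.
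- *$s$ is real with phase $p+1$.* The functions $F$ of its successors vanish. So each $F_\ell$ depends on at most one digit of its argument, and is constant on at least $M/2\ge M^{3/5}$ points, including $x$. It has slope $0$ at $x$.
- *$s$ is real with phase $p+2$.* The comparisons with constants have $F_\ell=0$. The averaging equation compares $0$ or $1$ with $\frac1{16}$, so its form does not vanish.
- *$s$ is real with phase $p$.* The value is $\frac1{16}$, so the comparisons with $0$ and $1$ agree. The averaging equation has $F_\ell(x)=\frac x{16}-\frac14\cdot\frac x4=0$. Finally, $\ell=v_{p,s}-\frac1{16}$ vanishes at $\alpha_{x,y}$, and $F_\ell$ has slope $\frac1{16}$. So $\sigma$ makes the atom $v_{p,s}>\frac1{16}$ *true*.

We now assign truth values to all atoms. State equalities, $\mathsf{exists}$ and $\mathsf{truth}_a$ are read from $\mathcal M_{x,y}$. Linear atoms are read from $\sigma$. The predicates $\mathsf{sat}_\psi$ are filled in bottom-up from their defining constraints, and are false where these leave them open. By the last case above, $\mathsf{sat}_{\mathsf{inv}^*}$ is true at every real state. The outer operator then has no goals, as its values and distances require. Thus every constraint of $\mathsf{Enc}(\phi^*,b)$ is satisfied.

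Consider a lemma of $\Lambda$ in which all literals other than the linear ones are false. Their truth values come from an actual interpretation of the graph and the predicates, and this interpretation can be combined with any real values. So the linear literals of the lemma form a valid clause, which $\sigma$ satisfies.

Hence $\Lambda$ is not a refutation. Since $n=b/96-O(1)$, and both $|H|$ and $N$ are $O(b)$, every refutation has $\Omega(2^{b/480}/b)$ lemmas. ◀

## 7 Conclusion

We have shown that the bound on the number of states is a source of hardness in its own right. For the reduction of [2], one fixed formula forces exponentially many theory lemmas, as long as no real variables are added. Some other solver is polynomial on every fixed formula if, and only if, p-optimal proof systems exist. Under ETH, two varying thresholds already make enumeration optimal up to a factor of $O(\log^3b)$ in the exponent. We leave open whether this factor can be removed.

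These are worst-case results for specially built formulas. They are consistent with the use of bounded satisfiability for sanity checking, where the bound is small.

## A Proof of Lemma 16

**Proof.** The negation of each clause is an infeasible set of constraints $\ell\bowtie0$, where ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$. We choose a minimal infeasible subset of each, and call it a *core*.

*A core has at most $2N+1$ constraints.* If it has no disequality, this follows from Helly's theorem. Otherwise, its other constraints define a non-empty convex set that is covered by the zero sets of finitely many affine forms. This set lies in one of them, say that of $\ell$. By Helly's theorem, at most $N$ of the convex constraints exclude $\ell>0$, and at most $N$ exclude $\ell<0$. Together with $\ell\ne0$, these are infeasible.

Let $H'$ consist of $H$ and of the forms in the cores, and put $t=M^{3/5}$. We discard two types of pairs $(x,y)$.

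*Ambiguous slopes.* Fix $\ell\in H'$. Call a line *rich* if it contains at least $t$ points of the graph of $F_\ell$. Let $r=\lceil2M/t\rceil$. Since $M\ge32$, we have $r-1<t$. So $r$ rich lines would cover at least $rt-\binom r2>rt/2\ge M$ points, which is impossible. Hence there are fewer than $2M/t$ rich lines, and fewer than $2M^2/t^2=2M^{4/5}$ points lie on two of them. We discard the pairs $(x,y)$ for which $F_\ell$ has two different slopes at $x$. There are fewer than $2M^{9/5}$ such pairs.

*Isolated zeros.* Fix a core, and let $E$ be the set of pairs $(x,y)$ such that all its forms vanish at $\alpha_{x,y}$. Call $(x,y)\in E$ *isolated* if there are no $y'\ne y$ and $X'\ni x$ with $|X'|\ge t$ and $X'\times\{y,y'\}\subseteq E$. We count the isolated pairs as in [10]. Let $d_x$ be the number of them with first component $x$, and let $m=\sum_xd_x$. For $y\ne y'$, fewer than $t$ values of $x$ make both $(x,y)$ and $(x,y')$ isolated. Therefore

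$$m^2/M\le\sum_xd_x^2\le tM^2+m\le2tM^2,$$

which gives $m<2M^{9/5}$. We discard the isolated pairs.

We have discarded at most $|H|+(2N+2)L\le\frac12M^{1/5}$ sets, each with fewer than $2M^{9/5}$ pairs. So some pair $(x,y)$ remains, and we write $\alpha=\alpha_{x,y}$.

If $\ell(\alpha)\ne0$, we let $\sigma(\ell)$ be its sign. If $\ell\in H'$ vanishes at $\alpha$ and $F_\ell$ has a slope at $x$, then this slope is unique, and we let $\sigma(\ell)$ be its sign. In all other cases we put $\sigma(\ell)=0$. Properties 1 and 2 hold by construction.

For Property 3, suppose that $\sigma$ falsifies a clause. Then it satisfies every constraint in the core $\Gamma$ of that clause.

We claim that all forms of $\Gamma$ vanish at $\alpha$. If not, then by minimality the constraints whose forms do vanish have a common solution $\beta$. For small $\epsilon>0$, the point $\alpha+\epsilon(\beta-\alpha)$ satisfies these constraints. It also satisfies the others, whose forms keep the signs that they have at $\alpha$. This contradicts the infeasibility of $\Gamma$.

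Since $(x,y)$ is not isolated, there are $y'\ne y$ and $X'\ni x$ with $|X'|\ge t$ such that every form $\ell$ of $\Gamma$ vanishes at $\alpha_{x',y}$ and $\alpha_{x',y'}$ for all $x'\in X'$. Define $G_\ell$ and $J_\ell$ in the same way as $F_\ell$. Subtracting the two equations and using (5), we obtain

$$F_\ell(x')\,(y-y')+x'\big(G_\ell(y)-G_\ell(y')\big)+J_\ell(y)-J_\ell(y')=0\qquad\text{for all }x'\in X'.$$

So $F_\ell$ is affine on $X'$, with some slope $\kappa_\ell$, and $\sigma(\ell)$ is the sign of $\kappa_\ell$.

Choose $x'\in X'\setminus\{x\}$, and define $\xi\in\mathbb R^{\mathcal V}$ by

$$\xi(v)=\frac{F_v(x')-F_v(x)}{x'-x}.$$

Then $\ell(\alpha+\xi)=\kappa_\ell$ for every form $\ell$ of $\Gamma$. Hence $\alpha+\xi$ satisfies $\Gamma$, which is a contradiction. ◀
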